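\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dex}{\bar D_{\rm exh}}
\newcommand{\work}{{\rm work}}
\newcommand{\wait}{{\rm wait}}
\newcommand{\switch}{{\rm switch}}
\newcommand{\idle}{{\rm idle}}

\begin{document}
\title{How much can wait-and-see save in heavy traffic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cyclic polling model with $N\geq2$ stations and Poisson arrivals. The switchover times are positive with finite variance, and the service times satisfy $\E[S^2\log(1+S)]<\infty$. The server sees all queue lengths and may wait at a station or leave it at will. We ask how far the best such strategy lowers the load-weighted steady-state mean delay below that of the exhaustive strategy as the load $\rho$ tends to one. While the delay diverges, the gain tends to zero, and its exact order is $(1-\rho)^\alpha$. The exponent is explicit: $1+\alpha$ is the factor by which the switchover times multiply the heavy-traffic delay. For two unequally loaded stations with deterministic switchover times, a simple timer attains this order. We then let a server at an empty station foresee the next arrival there, over a fixed horizon no longer than any switchover time. For $\alpha<1$ the order of the gain is unchanged. It becomes $(1-\rho)\log\frac1{1-\rho}$ for $\alpha=1$ and $1-\rho$ for $\alpha>1$, with explicit constants that do not depend on the horizon.
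\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}
A polling model consists of several queues, called stations, and one server that visits them in turn and loses a switchover time at each move, see \cite{takagi}. Under the exhaustive strategy, the server moves on as soon as its station is empty. It can be better to stay for a while in case new work arrives. Aurzada, Beck, and Scheutzow \cite{abs} analyse such a ``wait-and-see'' strategy, with a fixed waiting credit at each station. They also suggest three ways of improving on it: a minimum sojourn time (their Strategy~II), knowledge of the other queues, and a short look into the future of the current station.

Their delay formula shows that fixed credits are of no use once the load is close to one. In contrast, Aurzada and Schwinn \cite{as} found two-station systems in which Strategy~II helps at every load. This raises the question of \emph{how much} can be saved by waiting in a heavily loaded system, if the server waits as cleverly as possible. The usual heavy-traffic limits do not answer it, since they describe only the leading term of the delay, of order $1/(1-\rho)$.

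Under the assumptions of Section~\ref{sec:model}, the contributions of this paper are
\begin{itemize}
\item to show that the largest possible gain over the exhaustive strategy has exact order $(1-\rho)^\alpha$, for an explicit exponent $\alpha$ that can take any positive value,
\item to show that Strategy~II attains this order for two unequally loaded stations with deterministic switchover times, and
\item to show that foreseeing the next arrival at the current station changes the order if and only if $\alpha\geq1$, and to find the exact asymptotics in that case.
\end{itemize}

The mechanism is as follows. Without foresight, waiting is profitable only while the total workload is below a level that does not grow with the load. We prove that no strategy spends more than a fraction of order $(1-\rho)^\alpha$ of its idle time below such a level. With foresight, there is also a small profit at a large workload $v$, because it pays to wait for a message that is due within a time of order $1/v$. The two effects exchange dominance at $\alpha=1$.

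Section~\ref{sec:model} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:rel} discusses earlier work. In Section~\ref{sec:basic}, we derive a formula for the gain of an arbitrary strategy. The key estimate, on the probability of a small workload, is in Section~\ref{sec:small}. The proofs are completed in Section~\ref{sec:without} (without look-ahead) and Section~\ref{sec:with} (with look-ahead). Section~\ref{sec:outlook} lists some open problems.

\subsection{The model}\label{sec:model}
There are $N\geq2$ stations, numbered modulo $N$ and visited in cyclic order. Messages arrive at station $i$ according to a Poisson process of rate $\lambda_i>0$. Their lengths are copies of a random variable $S_i>0$ with mean $b_i$ and second moment $b_i^{(2)}$, and we assume
\begin{equation}\label{eq:log}
\E[S_i^2\log(1+S_i)]<\infty.
\end{equation}
The switchover times from $i$ to $i+1$ are copies of $R_i>0$, with mean $r_i$ and finite second moment $r_i^{(2)}$. All these variables and processes are independent. We write $r_0$ and $r_0^{(2)}$ for the first two moments of $R_1+\dots+R_N$, and we put $\rho_i:=\lambda_ib_i$, $\rho:=\sum_i\rho_i$, and $\eps:=1-\rho$.

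Only the arrival rates vary: $\lambda_i=\rho\hat\lambda_i$, where the fixed shares $\hat\rho_i:=\hat\lambda_ib_i$ add up to one. Throughout, $1/2\leq\rho<1$.

Each queue is served in order of arrival, and neither services nor switchovers can be interrupted. Whenever the server is at a station and not serving, a \emph{strategy} decides whether it starts a service, waits, or leaves. The decision may be randomised. It may use all past arrival epochs at all stations and all completed service and switchover times. It may not use the lengths of unserved messages or future switchover times. We speak of a \emph{wait-and-see strategy} if the server waits and leaves only when its station is empty. Our upper bounds on the gain do not need this restriction.

A strategy with \emph{look-ahead} $\delta>0$ has one more piece of information. While the server is at an empty station, it is told the time until the next arrival there if this time is at most $\delta$. Otherwise, it learns only that the time exceeds $\delta$. In this case we assume
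\begin{equation}\label{eq:horizon}
R_i\geq\delta\quad\text{almost surely, for all } i.
\end{equation}
The value $\delta=0$ stands for no look-ahead.

We consider only strategies that have a steady state with finite mean delay. By a steady state we mean a stationary version of the system that obeys the above information constraints. In particular, the past at the beginning of a visit is independent of the subsequent input and switchover times.

Let $\E D_i$ be the mean time from the arrival of a message at station $i$ to the start of its service. As in \cite{abs,as}, performance is measured by
$$
\bar D:=\sum_{i=1}^N\frac{\rho_i}{\rho}\,\E D_i.
$$
We use the abbreviations
$$
\sigma^2:=\sum_{i=1}^N\hat\lambda_ib_i^{(2)},\qquad
\Gamma:=r_0\sum_{i<j}\rho_i\rho_j,\qquad
m:=\frac{r_0^{(2)}}{2r_0}.
$$

\subsection{Main results}\label{sec:main}
The exhaustive strategy has the delay (see \cite{takagi,bg})
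\begin{equation}\label{eq:exh}
\Dex=\frac{\rho\sigma^2}{2\eps}+\frac{\Gamma}{\rho\eps}+m.
\end{equation}
The \emph{gain} of a strategy is $G:=\Dex-\bar D$. Let $G^*_\delta(\rho)$ be the supremum of $G$ over all strategies with look-ahead $\delta$; the strategy may depend on $\rho$. The results are governed by the number
\begin{equation}\label{eq:alpha}
\alpha:=\frac{r_0\bigl(1-\sum_{i=1}^N\hat\rho_i^2\bigr)}{\sigma^2}.
\end{equation}
Note that $\Gamma=\rho^2\alpha\sigma^2/2$. The first term of (\ref{eq:exh}) is the delay without switchover times, and the ratio of $\Dex$ to this term tends to $1+\alpha$.

Our main theorem is the following.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, there are constants $0<c<C<\infty$ such that, for all $\rho\in[1/2,1)$,
$$
c\,(1-\rho)^\alpha\leq G_0^*(\rho)\leq C\,(1-\rho)^\alpha.
$$
\end{thm}

Thus the minimal delay is given by the explicit expression (\ref{eq:exh}) up to an \emph{additive} error that tends to zero, and the theorem identifies the order of this error. For $N=2$, the cyclic order is no restriction.

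The strategy that gives the lower bound needs to know whether the whole system is empty. With two unequal stations, a local timer can do as well, up to a constant factor. We consider two rules, both of which serve station~2 exhaustively without waiting. Under \emph{Strategy~II} of \cite{abs}, the server leaves station~1 at the first moment at which that station is empty and the visit has lasted at least $T$. Under the \emph{timer strategy} of Boxma, Schlegel, and Yechiali \cite{bsy}, a server that finds station~1 empty waits for a first message there for at most time $T$, serves the resulting busy period if there is one, and leaves.

\begin{thm}\label{thm:two}
Let $N=2$ and $\hat\rho_1>\hat\rho_2$, and let the switchover times be deterministic. Fix $0<T<r_0(\hat\rho_1-\hat\rho_2)/(2\hat\rho_2)$. Then there are constants $0<c<C<\infty$ such that both Strategy~II and the timer strategy satisfy $c(1-\rho)^\alpha\leq G\leq C(1-\rho)^\alpha$ for all $\rho\in[1/2,1)$.
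\end{thm}

\begin{rem}
Fixed credits behave differently. If they add up to $T_0$, then the formula in \cite[Theorem~1]{abs} gives $G\leq T_0(C-c/\eps)$, with positive constants that do not depend on the credits or the load. So, for $\rho$ close to one, every non-zero choice of credits increases the delay.
\end{rem}

\begin{rem}
It is observed in \cite{abs} that the two-station conditions for waiting to be worthwhile do not change when all switchover times are multiplied by the same factor. The size of the gain is very sensitive to this factor, since it multiplies the exponent $\alpha$. One might expect waiting to matter most when switching is expensive. In heavy traffic and without look-ahead, the opposite is true.
\end{rem}

Finally, we turn to the look-ahead. Put
$$
\kappa:=\frac{r_0}{\sigma^2}\sum_{i=1}^N\hat\lambda_ib_i^2.
$$

\begin{thm}\label{thm:look}
Fix $\delta>0$ satisfying (\ref{eq:horizon}). Then the following holds as $\rho\uparrow1$.
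\begin{itemize}
\item If $\alpha<1$, then $G^*_\delta(\rho)/(1-\rho)^\alpha$ stays between two positive constants.
\item If $\alpha=1$, then $G^*_\delta(\rho)\sim\kappa\,(1-\rho)\log\dfrac1{1-\rho}$.
\item If $\alpha>1$, then $G^*_\delta(\rho)\sim\dfrac{\kappa}{\alpha-1}\,(1-\rho)$.
\end{itemize}
\end{thm}

So the look-ahead changes the order of the gain exactly when the switchover times at least double the heavy-traffic delay. In that case, every admissible horizon, however short, is asymptotically worth the same.

For example, take two equally loaded stations, exponential message lengths with mean $b$, and $R_1=R_2=r$. Then $\alpha=r/(2b)$ and $\kappa=r$. For $r=b$, the gain has order $\sqrt{1-\rho}$, with or without look-ahead. For $r=6b$, it has order $(1-\rho)^3$ without look-ahead and is asymptotic to $3b(1-\rho)$ with it.

\subsection{Related work}\label{sec:rel}
The closest references are \cite{abs} and \cite{as}. The fixed-credit strategy of \cite{abs} was introduced for symmetric systems by Pek\"oz \cite{pekoz}. In \cite{as}, delay formulas are derived for three timer strategies. For two stations, that paper also characterises when they beat the exhaustive strategy. In particular, it shows that the two rules of Theorem~\ref{thm:two} have a positive gain for a suitable $T$ if $\rho_1>\rho_2$, the switchover times are deterministic, and the service times are exponential. What Theorem~\ref{thm:two} adds is the size of this gain and its optimality up to a constant factor. The lower bound on the delay in \cite{abs}, see also \cite[Remark~8]{as}, concerns strategies that look only at the current visit.

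Servers that stop when the whole system is empty are analysed by Eisenberg \cite{eisenberg}, Borst \cite{borst}, and Srinivasan and Gupta \cite{sg}. The strategy behind the lower bound in Theorem~\ref{thm:main} is a variant of theirs. Structural properties of optimal strategies are studied in \cite{hr,lnt}.

In heavy traffic, the scaled workload of the exhaustive system has a Bessel-type limit \cite{cpr}, and the gamma distribution with shape parameter (\ref{eq:alpha}) is familiar from the steady-state theory \cite{mei}. Reiman and Wein \cite{rw} treat two-station control on this scale. These results concern workloads of order $1/\eps$. We need the gamma approximation, with a bounded \emph{relative} error, down to workloads of order one, and we need one side of it uniformly over all strategies. I am not aware of an earlier result that determines the order of $G_0^*$. The heavy-traffic value of future information has been studied in a different problem, admission control, in \cite{ssx}.

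As to the methods, Lemma~\ref{lem:gain} is a pseudo-conservation law in the tradition of Boxma and Groenendijk \cite{bg}. Versions for particular waiting rules appear in \cite{abs,as,borst,bsy}. Bertsimas and Ni\~no-Mora \cite{bn} use equilibrium relations that hold for all strategies to bound the performance of systems with switchover times. Exponential test functions are a standard tool in heavy traffic, see \cite{hm}. Here we multiply the exponential by the linear function that yields the pseudo-conservation law.

\section{The basic relations for an arbitrary strategy}\label{sec:basic}
In this section, we express the gain in terms of what happens when the server waits and when it leaves.

\paragraph{Notation.} The positive constants $c$, $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the fixed data of the model and on any parameters shown as subscripts. They do not depend on $\rho$, on the strategy, or on the variable $\theta$ below.

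Let $X_j(t)$ be the workload at station $j$, taken right-continuous, and let $V:=\sum_jX_j$. The server is working, waiting, or switching, and in the last two cases it is \emph{idle}. Let $I(t)$ be the station at which it arrived most recently. Thus $I=i$ also during the switchover from $i$ to $i+1$. We write $\E[Y;A]$ for $\E[Y{\bf 1}_A]$.

For a visit to station $i$, let $t_1$ be the time of departure and $t_2$ the end of the following switchover. Let $t_0$ be the first moment of the visit at which the station is empty, with $t_0:=t_2$ if there is none. Let $\nu$ be the mean number of cycles per unit time, and let $\P_i$ and $\E_i$ refer to a typical visit to station $i$ (the Palm distribution). Then, for $f\geq0$,
$$
\E[f(V);\switch]=\nu\sum_i\E_i\int_{t_1}^{t_2}f(V(t))\,dt,\qquad \P(\switch)=\nu r_0.
$$

\paragraph{The balance equation.} Let $\mathcal F_t$ be the history of the input and of $(I,X)$ up to time $t$. The input after $t$ is independent of $\mathcal F_t$, even if there is a look-ahead. To see this, compare two inputs that agree up to time $t$, using the same switchover times and randomisation. If the server can first tell them apart at a time $t'\leq t$, then $t'+\delta>t$, and its station stays empty until $t$ under both inputs. By (\ref{eq:horizon}), it cannot reach the next station by time $t$. So $(I,X)$ is the same in both cases up to time $t$.

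The rate conservation law, which says that the mean drift and the mean jumps of a stationary process cancel (see \cite[Chapter~1]{bb}), therefore gives
\begin{multline}\label{eq:balance}
\nu\sum_i\E_i\bigl[F(i,X(t_2))-F(i+1,X(t_2))\bigr]\\
=\E[\mathcal AF(I,X)]-\E[\partial_{x_I}F(I,X);\work].
\end{multline}
Here $\mathcal AF(i,x):=\sum_j\lambda_j\E[F(i,x+S_j{\bf e}_j)-F(i,x)]$, with unit vectors ${\bf e}_j$. We apply (\ref{eq:balance}) to bounded functions with bounded gradient and, when $\E V<\infty$, to functions that are linear in $x$. In the latter case, the left side is integrable because $\nu r_i\E_iV(t_1)\leq\E V$.

\paragraph{Workload and delay.} For $\theta>0$, let
$$
u(\theta):=\E[e^{-\theta V};\idle],\qquad s(\theta):=\E[e^{-\theta V};\work].
$$
Put $\psi_j(\theta):=\lambda_j(1-\E e^{-\theta S_j})$ and $\psi:=\sum_j\psi_j$. Then
$$
\theta-\psi(\theta)=\theta\bigl(\eps+\rho\chi(\theta)\bigr),\qquad
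\chi(\theta):=\frac1\theta\sum_j\hat\lambda_j\E\bigl[e^{-\theta S_j}-1+\theta S_j\bigr].
$$
The ratio $\chi(\theta)/\theta$ is decreasing and tends to $\sigma^2/2$ as $\theta\downarrow0$. Taking $F=e^{-\theta V}$ in (\ref{eq:balance}) gives
\begin{equation}\label{eq:su}
(\theta-\psi)\,s=\psi\,u,\qquad\text{that is,}\qquad \E e^{-\theta V}=\frac{u(\theta)}{\eps+\rho\chi(\theta)}.
\end{equation}
This is the work decomposition of \cite{bg}. Expanding at $\theta=0$, we get $\P(\idle)=\eps$ and
\begin{equation}\label{eq:EV}
\eps\,\E V=\rho\sigma^2/2+\E[V;\idle].
\end{equation}
The strategy does not use the lengths of unserved messages, so Little's law gives $\E V=\rho\bar D+\rho\sigma^2/2$. Hence
\begin{equation}\label{eq:D}
\bar D=\frac{\rho\sigma^2}{2\eps}+\frac{\E[V;\idle]}{\rho\eps}.
\end{equation}

\paragraph{Input during a switchover.} Suppose that the server leaves station $i$ empty, and let $\tau$ be the time from $t_1$ to the next arrival there. Condition on all that has happened or has been announced up to $t_1$. Then the mean input to station $i$ during $(t_1,t_1+t]$ is $\rho_it+\eta([0,t])$, where $\eta$ is the signed measure with density $-\rho_i$ on $[0,\tau\wedge\delta]$ and, if $\tau\leq\delta$, an atom of size $b_i$ at $\tau$. If the station is not empty, or if $\delta=0$, the same holds with $\eta:=0$. The other stations are not affected, and the switchover time is independent of the input. In particular,
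\begin{equation}\label{eq:input}
\text{the conditional mean input in $(t_1,t_1+t]$ is at most } t+b_i.
\end{equation}

Let $J:=\int(r_0-t)\,\eta(dt)$. For a departure from an empty station, $J=J_i(\tau)$, where
$$
J_i(\tau):=b_i(r_0-\tau){\bf 1}_{\{\tau\leq\delta\}}-\rho_i\int_0^{\tau\wedge\delta}(r_0-t)\,dt.
$$
Put $\beta_i:=r_0b_i$. Since $\delta\leq r_0$, the function $J_i$ is bounded and non-increasing, and
\begin{equation}\label{eq:J}
J_i\leq\beta_i,\qquad J_i(t)\geq\beta_i-Ct\ \ (t\leq\delta),\qquad \int_0^\infty J_i(t)\lambda_ie^{-\lambda_it}\,dt=0.
\end{equation}

\paragraph{The gain.} Let $r_{ij}:=r_i+\dots+r_{j-1}$ be the mean switchover time along the cycle from $i$ to $j$, with $r_{ii}:=0$. Define
$$
w_i:=\sum_j\rho_jr_{ij},\qquad H(i,x):=\sum_j(r_{ij}+w_j)\,x_j.
$$
Then $0\leq H(I,X)\leq2r_0V$ and $\partial_{x_i}H(i,x)=w_i$. For $j\neq i$, we have $r_{ij}+r_{ji}=r_0$ and $r_{i+1,j}=r_{ij}-r_i$. Also, $r_{i+1,i}=r_0-r_i$. It follows that $\sum_j\rho_jw_j=\Gamma$ and
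\begin{equation}\label{eq:H}
\sum_j\rho_j(r_{ij}+w_j)=w_i+\Gamma,\qquad H(i,X)-H(i+1,X)=r_iV-r_0X_i.
\end{equation}

\begin{lem}\label{lem:gain}
Every strategy satisfies
\begin{equation}\label{eq:gain}
\rho\eps\,G=\E[\rho m-w_I-V;\wait]-\nu\sum_i\E_i\bigl[r_0X_i(t_1)+J\bigr].
\end{equation}
\end{lem}

\begin{proof}
By (\ref{eq:H}), the balance equation for $F=H$ reads
$$
\nu\sum_i\E_i[r_iV(t_2)-r_0X_i(t_2)]=\Gamma+\E[w_I;\wait]+\nu\sum_ir_iw_i.
$$
We condition at time $t_1$. Since $\eta$ is supported on $[0,\delta]$ and $R_i\geq\delta$,
\begin{align*}
\E_i[r_iV(t_2)-r_0X_i(t_2)]&=\E_i\Bigl[r_iV(t_1)-r_0X_i(t_1)+\int(r_i-r_0)\,\eta(dt)\Bigr]\\
&\qquad+\rho r_i^2-\rho_ir_0r_i,\\
\E_i\int_{t_1}^{t_2}V(t)\,dt&=\E_i\Bigl[r_iV(t_1)+\int(r_i-t)\,\eta(dt)\Bigr]+\frac{\rho r_i^{(2)}}2.
\end{align*}
Subtracting, and using $w_{i+1}=w_i-\rho r_i+\rho_ir_0$, we obtain
\begin{align*}
\E[V;\switch]={}&\Gamma+\E[w_I;\wait]+\nu\sum_i\Bigl(r_iw_{i+1}+\frac{\rho r_i^{(2)}}2\Bigr)\\
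&+\nu\sum_i\E_i[r_0X_i(t_1)+J].
\end{align*}
For each $j$, we have $\sum_ir_ir_{i+1,j}=\sum_{i<k}r_ir_k$. So the third term on the right equals $\nu\rho r_0^{(2)}/2=\rho m(\eps-\P(\wait))$. Now add $\E[V;\wait]$ to both sides and compare (\ref{eq:D}) with (\ref{eq:exh}).
\end{proof}

\paragraph{Existence of a steady state.} The next lemma covers all the particular strategies that we use.

\begin{lem}\label{lem:stable}
Consider a wait-and-see strategy that waits at most a fixed time $T$ per visit. Suppose that it follows at each station a fixed rule, which uses only the queue lengths at the beginning of the visit and the observations made during it. Then it has a steady state with finite mean delay.
\end{lem}

\begin{proof}
No announcement outlasts a switchover. Hence the vectors $Q^{(n)}$ of queue lengths at the server's arrivals at station~1 form a Markov chain, and the state $0$ can be reached from every state. Let $Z_n:=\sum_jb_jQ_j^{(n)}$, and let $\ell_n$ be the conditional mean length of the next cycle. The mean idle time in a cycle is at most $r_0+NT$. Wald's identity, applied first to the truncated cycle length, shows that $\ell_n\leq(Z_n+r_0+NT)/\eps$. Also $\ell_n\geq Z_n$, because all work present is served within the cycle. Therefore
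$$
\E[Z_{n+1}\mid Q^{(n)}]\leq Z_n-\eps\ell_n+r_0+NT\leq\rho Z_n+r_0+NT.
$$
By Foster's criterion, the chain has a stationary distribution, and this drift inequality gives $\E Z_n<\infty$ under it. The mean cycle length is then finite, so a time-stationary version exists. Moreover, $\E_iV(t_1)<\infty$. While the server waits, $V\leq V(t_1)$. Together with (\ref{eq:input}), this gives $\E[V;\idle]<\infty$, and (\ref{eq:EV}) gives $\E V<\infty$.
\end{proof}

\section{The probability of a small workload}\label{sec:small}
We compare $u(\theta)/\eps$ with the Laplace transform of a gamma distribution,
$$
\Phi(\theta):=\Bigl(1+\frac{\sigma^2\theta}{2\eps}\Bigr)^{-\alpha}.
$$
For fixed $\theta>0$, this has exact order $\eps^\alpha$. The error is measured by
$$
\Delta(\theta):=\theta+\eps\log\Bigl(1+\frac1\eps\Bigr)+\int_0^\theta\frac{\omega(y)}y\,dy,
$$
where $\omega(y):=\sum_j\hat\lambda_j\E[S_j^2\min(1,yS_j)]$. By (\ref{eq:log}), $\Delta$ is bounded for $\theta\leq1$ and tends to zero as $(\theta,\eps)\to0$. This is the only use of the logarithmic moment.

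Call a wait-and-see strategy \emph{$(K,T)$-cautious} if it waits at most time $T$ per visit and
\begin{equation}\label{eq:cautious}
\E[Ve^{-\theta V};\wait]\leq Ku(\theta),\qquad0<\theta\leq1.
\end{equation}

\begin{lem}\label{lem:key}
There is a constant $\theta_0\in(0,1]$ such that the following holds.
\begin{itemize}
\item[(a)] For every strategy, $u(\theta)\leq\eps\,\Phi(\theta)\,e^{C\Delta(\theta)}$ for $0<\theta\leq1$.
\item[(b)] For every $(K,T)$-cautious strategy, $u(\theta)\geq\eps\,\Phi(\theta)\,e^{-C_K\Delta(\theta)}$ for $0<\theta\leq\theta_0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $0<\theta\leq1$. We apply (\ref{eq:balance}) to $F=He^{-\theta V}$ and evaluate both sides up to errors of order
$$
\mathcal E:=u+\theta|u'|=\E[(1+\theta V)e^{-\theta V};\idle].
$$

\emph{First step: two estimates for $s$.} Since $\chi(\theta)\geq\chi(1)\theta$, equation (\ref{eq:su}) gives
\begin{equation}\label{eq:s1}
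(\eps+\theta)\,s\leq Cu.
\end{equation}
We have $\psi\leq\theta$ and $0\leq\rho_j-\psi_j'\leq\lambda_jb_j^{(2)}\theta$, so that $1-\psi'\leq\eps+\sigma^2\theta$. Differentiating (\ref{eq:su}) now yields
\begin{equation}\label{eq:s2}
(\theta-\psi)|s'|=(1-\psi')s-\psi'u+\psi|u'|\leq C\mathcal E.
\end{equation}

\emph{Second step: the right side of (\ref{eq:balance}).} We have
$$
\mathcal AF=e^{-\theta V}\Bigl(\sum_j(r_{Ij}+w_j)\psi_j'-\psi H\Bigr),\qquad
\partial_{x_I}F=e^{-\theta V}(w_I-\theta H).
$$
The idle periods contribute $O(\mathcal E)$. By (\ref{eq:H}), the integrand during work is
$$
e^{-\theta V}\bigl(\Gamma+O(\theta)+(\theta-\psi)H\bigr).
$$
As $0\leq H\leq2r_0V$, the estimates (\ref{eq:s1}) and (\ref{eq:s2}) show that the right side equals $\Gamma s+O(\mathcal E)$.

\emph{Third step: the left side of (\ref{eq:balance}).} Put $f(v):=ve^{-\theta v}$ and $h(v):=(1+\theta v)e^{-\theta v}$. By (\ref{eq:H}), the left side is
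$$
\nu\sum_i\E_i\bigl[r_if(V(t_2))-r_0X_i(t_2)e^{-\theta V(t_2)}\bigr].
$$
For $a\geq0$, we have $|f(v+a)-f(v)|\leq ah(v)$. By (\ref{eq:input}) and $r_i^{(2)}<\infty$, both $\E_i[r_if(V(t_2))]$ and $\E_i\int_{t_1}^{t_2}f(V(t))\,dt$ therefore differ from $\E_i[r_if(V(t_1))]$ by at most $C\,\E_ih(V(t_1))$. Replacing $X_i(t_2)$ by $X_i(t_1)$ causes an error with the same bound.

To sum these errors, note that $h(v+a)\geq h(v)e^{-\theta a}$. By (\ref{eq:input}) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E_i\int_{t_1}^{t_2}h(V(t))\,dt\geq\E_ih(V(t_1))\cdot\E\int_0^{R_i}e^{-\theta(t+b_i)}\,dt
\geq\frac{r_i\,\E_ih(V(t_1))}{1+C\theta}.
\end{equation}
The last step holds because the expected integral is at least $\max(c,r_i-C\theta)$. Hence $\nu\sum_i\E_ih(V(t_1))\leq C\mathcal E$. Since $|u'|=\E[f(V);\idle]$, the left side equals $|u'|-k+O(\mathcal E)$, where
$$
k:=\E[Ve^{-\theta V};\wait]+\nu r_0\sum_i\E_i\bigl[X_i(t_1)e^{-\theta V(t_2)}\bigr]\geq0.
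$$

\emph{Fourth step: a differential inequality.} Let $g:=\Gamma\psi/(\theta-\psi)$. Then $\Gamma s=gu$, and $\theta g\leq C$ by (\ref{eq:s1}). We have shown that
\begin{equation}\label{eq:ode}
|u'|=gu+k+O(u+\theta|u'|).
\end{equation}
Since $k\geq0$, every strategy satisfies
$$
-(\log u)'\geq\frac{g-C}{1+C\theta}\geq g-C'.
$$
For a cautious strategy, $X_i(t_1)=0$ and so $k\leq Ku$. With $C$ the constant implied in (\ref{eq:ode}) and $\theta\leq\theta_0:=\min(1,1/(2C))$, we then also have
$$
-(\log u)'\leq\frac{g+K+C}{1-C\theta}\leq g+C_K.
$$

\emph{Fifth step: comparison with $\Phi$.} Observe that
$$
g=\frac{\alpha\sigma^2}2\cdot\frac{\rho^2}{\eps+\rho\chi}-\Gamma,\qquad
-(\log\Phi)'=\frac{\alpha\sigma^2}2\cdot\frac1{\eps+\sigma^2\theta/2}.
$$
The inequality $0\leq x^2/2-(e^{-x}-1+x)\leq x^2\min(1,x)$ gives $0\leq\sigma^2\theta/2-\chi\leq\theta\omega(\theta)$. Both denominators above are at least $c(\eps+\theta)$. Therefore
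$$
|g+(\log\Phi)'|\leq C+C\,\frac{\eps^2+\eps\theta+\theta\omega(\theta)}{(\eps+\theta)^2}
\leq C\Bigl(1+\frac{\eps}{\eps+\theta}+\frac{\omega(\theta)}\theta\Bigr).
$$
The integral of this bound over $(0,\theta)$ is at most $C\Delta(\theta)$. Since $u(0+)=\eps$, both claims follow by integration.
\end{proof}

We also need the workload at the moment when a station falls empty. Let
$$
p_i(\theta):=\nu\,\E_ie^{-\theta V(t_0)}.
$$

\begin{lem}\label{lem:p}
Let $0<\theta\leq1$. Every strategy satisfies $r_0p_i(\theta)\leq(1+C\theta)u(\theta)$. A wait-and-see strategy that waits at most $T$ per visit also satisfies
$$
p_i(\theta)\geq\Bigl(\frac1{r_0+NT}-\theta\Bigr)u(\theta).
$$
\end{lem}

\begin{proof}
Put $\tilde p_j:=\nu\E_je^{-\theta V(t_2)}$. We claim that any two of the numbers $p_1,\dots,p_N,\tilde p_1,\dots,\tilde p_N$ differ by at most $\theta u$. Each of them belongs to an $(\mathcal F_t)$-stopping time that occurs once per cycle. Consider the disjoint intervals leading from one such stopping time to the next occurrence of the other, and apply rate conservation to $e^{-\theta V}$ times the indicator of these intervals. This expresses the difference as the mean of
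$$
e^{-\theta V}\bigl((\theta-\psi){\bf 1}_{\work}-\psi{\bf 1}_{\idle}\bigr)
$$
on the intervals. So it lies between $-\psi u$ and $(\theta-\psi)s=\psi u$, which proves the claim.

Inequality (\ref{eq:jensen}) also holds with $e^{-\theta v}$ in place of $h(v)$. Since $V(t_2)\geq V(t_1)$, it gives $\sum_jr_j\tilde p_j\leq(1+C\theta)u$. With the claim, this proves the first assertion.

Under a wait-and-see strategy, all idle time with $I=j$ lies in the intervals $[t_0,t_2]$ of the visits to $j$, and there $V\geq V(t_0)$. Hence
$$
u\leq\sum_j(r_j+T)p_j\leq(r_0+NT)(p_i+\theta u),
$$
which is the second assertion.
\end{proof}

Given $T$, call a visit \emph{quiet} if the server finds the whole system empty and no message arrives during the next $T$ time units.

\begin{cor}\label{cor:small}
For every strategy and every $M>0$,
\begin{equation}\label{eq:small}
\P(V\leq M,\idle)+\nu\sum_i\P_i(V(t_0)\leq M)\leq C_M\,\eps^{1+\alpha}.
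\end{equation}
For every $(K,T)$-cautious strategy without look-ahead and every $i$,
\begin{equation}\label{eq:quiet}
\nu\,\P_i(\text{the visit is quiet})\geq c_{K,T}\,\eps^{1+\alpha}.
\end{equation}
\end{cor}

\begin{proof}
The left side of (\ref{eq:small}) is at most $e^M(u(1)+\sum_ip_i(1))$, so Lemmas~\ref{lem:key} and~\ref{lem:p} apply.

For (\ref{eq:quiet}), fix $0<\theta\leq\theta_0$ with $\theta<1/(r_0+NT)$. By the same lemmas, $p_i(\theta)\geq c_{K,T}\eps^{1+\alpha}$ and $p_i(\theta/2)\leq C_T\eps^{1+\alpha}$. Moreover,
$$
p_i(\theta)\leq\nu\P_i(V(t_0)\leq M)+e^{-\theta M/2}p_i(\theta/2).
$$
So there is an $M$, independent of $\rho$, with $\nu\P_i(V(t_0)\leq M)\geq c_{K,T}\eps^{1+\alpha}$.

Suppose that $V(t_0)\leq M$. Consider the event that the next $N$ switchovers take at most $2r_0$ in total and that no message arrives for $M+(N+1)T+2r_0$ time units. Its conditional probability is bounded below independently of $\rho$. On this event, the next visit to station $i$ is quiet.
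\end{proof}

\section{The case without look-ahead}\label{sec:without}
Here $\delta=0$, so that $J=0$ in Lemma~\ref{lem:gain}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:gain}) and (\ref{eq:small}), every strategy has
$$
G\leq\frac m\eps\,\P(V\leq m,\idle)\leq C\eps^\alpha.
$$

For the lower bound, choose a station $i$ that minimises $w_i/\rho$, a quantity that does not depend on $\rho$. Since $\sum_j\rho_jw_j=\Gamma$,
$$
\frac{w_i}\rho\leq\frac\Gamma{\rho^2}<\frac{r_0}2\leq m.
$$
Follow the exhaustive strategy with one exception. If the server finds the whole system empty on reaching station $i$, it first waits until a message arrives at any station, but for at most one time unit. Lemma~\ref{lem:stable} applies. Since $V=0$ during waiting, the strategy is $(0,1)$-cautious. Each quiet visit to station $i$ contains one unit of waiting, so $\P(\wait)\geq c\eps^{1+\alpha}$ by (\ref{eq:quiet}). Now (\ref{eq:gain}) gives $G=(m-w_i/\rho)\,\P(\wait)/\eps\geq c\eps^\alpha$.
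\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Both strategies are covered by Lemma~\ref{lem:stable}, and Theorem~\ref{thm:main} gives the upper bound.

The server waits only at station~1, and only at times $t\leq T$ after its arrival there. At such a time, $V$ is the input to station~2 during the last $r_2+t$ time units. This input is independent of the event that the server is waiting, since that event is determined by the state at the last departure from station~2 and by the later input to station~1. Consequently, for $\theta\leq1$,
$$
\E[V;\wait]\leq\rho_2(r_2+T)\,\P(\wait),\qquad u(\theta)\geq e^{-(r_2+T)}\,\P(\wait),
$$
the second bound by Jensen's inequality. So both strategies are $(K,T)$-cautious with $K=(r_2+T)e^{r_2+T}$. Both wait for time $T$ in each quiet visit to station~1, whence $\P(\wait)\geq c_T\eps^{1+\alpha}$. Finally, $m=r_0/2$ and $w_1=\rho_2r_1$, so (\ref{eq:gain}) gives
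$$
G\geq\Bigl(\frac{r_0}2-\hat\rho_2(r_0+T)\Bigr)\frac{\P(\wait)}\eps.
$$
The bracket is positive by the assumption on $T$.
\end{proof}

\section{The case with look-ahead}\label{sec:with}
In this section, we prove Theorem~\ref{thm:look}. Both bounds are reduced to the quantities
$$
Y_i:=\nu\,\E_i\Bigl[\frac1{1+V(t_0)}\Bigr]=\int_0^\infty e^{-\theta}p_i(\theta)\,d\theta.
$$
Let $L:=\eps\log(1/\eps)$ if $\alpha=1$ and $L:=\eps/(\alpha-1)$ if $\alpha>1$. In both cases, $\eps^\alpha=o(L)$. For fixed $\theta_1>0$, direct integration shows that, as $\eps\to0$,
\begin{equation}\label{eq:int}
\int_0^{\theta_1}\Phi(\theta)\,d\theta=O(\eps^\alpha)\quad(\alpha<1),\qquad
\int_0^{\theta_1}\Phi(\theta)\,d\theta\sim\frac{2L}{\sigma^2}\quad(\alpha\geq1).
\end{equation}
The constant in the theorem arises as
\begin{equation}\label{eq:kappa}
\kappa=\sum_i\frac{\hat\lambda_i\beta_i^2}2\cdot\frac2{r_0\sigma^2}.
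\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:look}, upper bound]
Fix any strategy and consider a visit to station $i$. An \emph{empty period} begins when the server finds the station empty or empties it, even if it then leaves at once. The period ends with the next arrival at that station. Let $\tau_1,\dots,\tau_{n'}$ be the lengths of the empty periods that begin during the visit, and let $n$ be the number of those that the server waits through to the end. Then $n'=n+1$ if it leaves the station empty, and $n'=n$ otherwise. Also $\nu\E_in\leq\lambda_i$, so $\E_in'<\infty$.

Extend the $\tau_k$ by independent copies. By the strong Markov property of the input, they form an i.i.d.\ exponential sequence with rate $\lambda_i$ that is independent of $V(t_0)$, and $\{n'\geq k\}$ is independent of $\tau_k$. Hence (\ref{eq:J}) gives $\E_i\sum_{k\leq n'}J_i(\tau_k)=0$.

If the server leaves the station empty, then $\tau\leq\tau_{n'}$ and so $J\geq J_i(\tau_{n'})$. Otherwise, $J=0$. In both cases, $J\geq\sum_{k\leq n'}J_i(\tau_k)-\beta_in$, and therefore
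\begin{equation}\label{eq:catch}
-\E_iJ\leq\beta_i\,\E_in.
\end{equation}

Next, we compare $n$ with the time spent waiting. Let
$$
M_0:=m+r_0+1,\qquad z:=\lambda_i\beta_i+1+(V(t_0)-M_0)^+.
$$
Clearly,
$$
\beta_in\leq z\sum_{k\leq n}\tau_k+W,\qquad W:=\max_{l\geq0}\sum_{k\leq l}(\beta_i-z\tau_k).
$$
Given $V(t_0)$, the variable $W/z$ is distributed as the stationary waiting time in an M/D/1 queue with arrival rate $\lambda_i$ and service time $\beta_i/z$. By the Pollaczek--Khinchine formula,
$$
\E_i[W\mid V(t_0)]=\frac{\lambda_i\beta_i^2}{2(z-\lambda_i\beta_i)}
=\frac{\lambda_i\beta_i^2}2\cdot\frac1{1+(V(t_0)-M_0)^+}.
$$

The sum $\sum_{k\leq n}\tau_k$ is at most the time spent waiting after $t_0$. During that time, $V\geq V(t_0)$. Since $\lambda_i\beta_i\leq r_0$, we then have $z+\rho m-V\leq(M_0-V)^+$. During any waiting before $t_0$, we have $\rho m-V\leq(M_0-V)^+$. So (\ref{eq:gain}) and (\ref{eq:catch}) give
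$$
\rho\eps G\leq M_0\,\P(V\leq M_0,\wait)+\sum_i\frac{\lambda_i\beta_i^2}2\,\nu\,\E_i\Bigl[\frac1{1+(V(t_0)-M_0)^+}\Bigr].
$$
For each $\gamma>0$, there is an $M$ such that the last fraction is at most $(1+\gamma)/(1+V(t_0))+{\bf 1}_{\{V(t_0)\leq M\}}$. By (\ref{eq:small}),
$$
\rho\eps G\leq(1+\gamma)\sum_i\frac{\lambda_i\beta_i^2}2\,Y_i+C_\gamma\,\eps^{1+\alpha}.
$$
Finally, $p_i$ is non-increasing, so Lemmas~\ref{lem:key} and~\ref{lem:p} give, for $0<\theta_1\leq1$,
$$
Y_i\leq\frac\eps{r_0}\,e^{C\Delta(\theta_1)}\int_0^{\theta_1}\Phi(\theta)\,d\theta+C_{\theta_1}\eps^{1+\alpha}.
$$
These bounds are uniform in the strategy. For $\alpha<1$, they show that $G_\delta^*=O(\eps^\alpha)$. For $\alpha\geq1$, let $\eps\to0$ and then $\theta_1,\gamma\to0$. By (\ref{eq:int}) and (\ref{eq:kappa}), we obtain $\limsup G^*_\delta/L\leq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:look}, lower bound]
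For $\alpha<1$, use $G^*_\delta\geq G_0^*$ and Theorem~\ref{thm:main}. Now let $\alpha\geq1$, and fix $M\geq1$ so large that $T:=\max_i\beta_i/M\leq\delta$.

\emph{The strategy.} The server works at station $i$ until it is empty. At that time $t_0$, it computes $Z:=\sum_jb_jQ_j$ from the current queue lengths $Q=(Q_j)$. On the event
$$
B:=\{Z\geq M,\ \tau_1\leq\beta_i/Z\},
$$
which the look-ahead reveals, it waits for the next message, serves the resulting busy period, and leaves. Otherwise, it leaves at once. Lemma~\ref{lem:stable} applies.

Given $Q$, the workload $V(t_0)$ is a sum of independent message lengths and has mean $Z$. Its conditional covariance with $e^{-\theta V(t_0)}$ is non-positive. Hence, for $\theta\leq1$,
\begin{align*}
\E[Ve^{-\theta V};\wait]&\leq\nu\sum_i\E_i\Bigl[\frac{\beta_i}Z\,(V(t_0)+\delta)\,e^{-\theta V(t_0)};Z\geq M\Bigr]\\
&\leq C\sum_ip_i(\theta)\leq Cu(\theta).
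\end{align*}
So the strategy is $(K,T)$-cautious, with $K$ independent of $\rho$ and $M$.

\emph{Its gain.} We have $J=J_i(\tau_1)$ outside $B$ and $J=J_i(\tau_2)$ on $B$. By (\ref{eq:J}), $-\E_iJ=\E_i[J_i(\tau_1);B]$. Given $Q$ and $\tau_1$, the mean workload during waiting is at most $Z+\delta$. Thus, given $Q$ with $Z\geq M$, the contribution of the visit to the right side of (\ref{eq:gain}) is at least
$$
\int_0^{\beta_i/Z}\lambda_ie^{-\lambda_it}(\beta_i-Zt-Ct)\,dt\geq\Bigl(1-\frac CM\Bigr)\frac{\lambda_i\beta_i^2}{2Z}.
$$
Therefore
\begin{equation}\label{eq:low}
\rho\eps G\geq\Bigl(1-\frac CM\Bigr)\sum_i\frac{\lambda_i\beta_i^2}2\,\nu\,\E_i[1/Z;Z\geq M].
\end{equation}

\emph{From $Z$ to the workload.} Since $\E e^{-\theta S_j}\leq\exp(-\theta b_j+\theta^2b_j^{(2)}/2)$, we have $\E_i[e^{-\theta V(t_0)}\mid Q]\leq e^{-\theta(1-C\theta)Z}$. We integrate against $e^{-\theta}d\theta$, split at a small $y>0$, and use monotonicity beyond $y$. This gives
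$$
\E_i\Bigl[\frac1{1+V(t_0)}\Bigm|Q\Bigr]\leq\frac1{(1-Cy)Z}+e^{-y(1-Cy)Z}.
$$
Given $\gamma>0$, we can choose $y$ and then $M$ so that this is at most $(1+\gamma)/Z$ whenever $Z\geq M$. By Jensen's inequality, $\nu\P_i(Z<M)\leq e^Mp_i(1)\leq C_M\eps^{1+\alpha}$. Hence, for all large $M$,
$$
(1+\gamma)\,\nu\,\E_i[1/Z;Z\geq M]\geq Y_i-C_M\eps^{1+\alpha}.
$$
For small $\theta_1>0$, Lemmas~\ref{lem:key} and~\ref{lem:p} give
$$
Y_i\geq\eps\Bigl(\frac1{r_0+NT}-\theta_1\Bigr)e^{-C\Delta(\theta_1)}\int_0^{\theta_1}\Phi(\theta)\,d\theta.
$$
Insert the last two bounds into (\ref{eq:low}). Let $\eps\to0$, then $\theta_1\to0$, then $M\to\infty$ (so that $T\to0$), and finally $\gamma\to0$. By (\ref{eq:int}) and (\ref{eq:kappa}), we obtain $\liminf G^*_\delta/L\geq\kappa$.
\end{proof}

\section{Other strategies and outlook}\label{sec:outlook}
Theorem~\ref{thm:main} gives the order of $G_0^*$ but not its leading constant, and the same is true of Theorem~\ref{thm:look} for $\alpha<1$. We expect that $G_0^*(\rho)/(1-\rho)^\alpha$ converges, but we have not proved this. The gain is earned at bounded workloads, so a limit would presumably depend on the full service and switchover time distributions.

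We have kept the cyclic order fixed. For $N\geq3$, a different route can change the leading term of the delay. For any fixed polling table, it is natural to conjecture that Theorem~\ref{thm:main} remains true, with $1+\alpha$ defined as the limiting ratio of the exhaustive delay to the delay without switchover times.

Finally, our look-ahead reveals one arrival at one station. If the server sees several future arrivals, or sees beyond the end of a switchover, then the workload can depend on future input and (\ref{eq:balance}) needs correction terms. It would be interesting to know how much foresight is needed for the gain to stay bounded away from zero as $\rho\uparrow1$.

\end{document}
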